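\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{applemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{appremark}[applemma]{Remark}

\newcommand{\dTV}{d_{\textup{\textsc{tv}}}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}

\title{The Hardness of Exact Markov Chain Monte Carlo\\ from Unbiased Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
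In many Bayesian computations the likelihood is a known function $f$ of a quantity that can only be estimated without bias. The pseudo-marginal method still targets the posterior exactly, provided that these estimates can be converted into a nonnegative unbiased estimate of the likelihood. Jacob and Thiery (2015) showed that the conversion is often impossible. Their work left open which $f$ allow it when the inputs are nonnegative, and whether some other Markov chain could succeed without it. We settle both questions. {\em Negative results}: unless the prior is finitely supported, an exact chain of any design exists only when the conversion does. In particular, no chain driven by unbiased log-likelihood estimates is always exact, even if their variance is known to be at most one. {\em Positive results}: for nonnegative inputs, the conversion exists iff $f$ is nondecreasing, left-continuous, and bounded below by a power near zero. This refutes the conjecture that only power series with nonnegative coefficients qualify. For log-likelihoods, a known moment bound on the noise suffices iff it is of at least exponential order. If negative estimates are allowed, unrestricted inputs can be converted iff $f$ is locally Lipschitz. {\em Lesson}: exactness depends on what is known about the noise, and a more elaborate chain cannot replace that knowledge.
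\end{abstract}

% =====================================================================
\section{Introduction}\label{sec-intro}

The Metropolis--Hastings algorithm has to evaluate the likelihood, and in many models it cannot. What is available at a parameter value $\theta$ is a simulator whose output has some mean $\lambda_\theta$, the likelihood being a known function $f(\lambda_\theta)$. A particle filter estimates the likelihood itself, so that $f(\lambda)=\lambda$. A minibatch estimates its logarithm, so that $f(\lambda)=e^\lambda$. An importance sampler may estimate a normalizing constant that sits in a denominator, so that $f(\lambda)=1/\lambda$. In the first case the noise costs nothing in exactness: the pseudo-marginal method runs Metropolis--Hastings on the estimates and keeps the true posterior as its stationary distribution (Beaumont, 2003; Andrieu and Roberts, 2009). In the other cases the natural plan is to build a \emph{factory}, a procedure that turns unbiased estimates of $\lambda$ into a nonnegative unbiased estimate of $f(\lambda)$.

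Jacob and Thiery (2015) showed that this plan has limits. If the inputs may be any integrable real variables, only constant functions have factories. Two questions remained. The first concerns nonnegative inputs, the kind that particle filters and importance samplers produce. Jacob and Thiery proved that $f$ must then be nondecreasing, built factories for power series with nonnegative coefficients, and conjectured that there are no others. The second concerns the reach of their impossibility theorem. It excludes factories, whereas what one wants is an exact Markov chain. A chain may carry auxiliary variables, remember past estimates, and violate detailed balance. Could such a chain be exact where no factory exists?

We answer both questions, and so determine when exact sampling from unbiased estimates is possible. The negative result is that no chain does better than the pseudo-marginal one. Under each of four kinds of assumption on the noise, an exact chain exists iff a factory does. For log-likelihood estimates, every chain fails on some smooth, strongly log-concave target. Every chain also fails on some problem whose noise has variance at most one, a case that the earlier impossibility theorem did not cover even for factories.

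The method comes from Lin's (2026) proof that the cross-entropy risk of a language model cannot be consistently estimated. That proof combines two observations. A little probability placed far out in a tail can change an expectation while hardly changing what a sample looks like. And nature can make such changes one after another, forcing a procedure to vacillate forever at the limiting distribution. Here the changes are made in regions of tiny prior mass, so the target barely moves and vacillation alone gives no contradiction. We therefore play the game against the law of the chain's entire state, including its memory. Stationarity then converts the resulting bound on absolute error into a bound on relative error, which even a region of tiny mass can violate.

Lin escapes his impossibility theorem by \emph{caps} and by \emph{floors}, and both have counterparts here. \emph{Way out 1: restricting the inputs.} Capping nonnegative inputs at a random level gives a one-line factory for $1-e^{-\lambda}$, which already refutes the conjecture. A general construction from floors gives every factory that the negative result permits. \emph{Way out 2: allowing signs.} If the output may be negative, we again find exactly which functions can be estimated without bias.

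Our contributions, in the order in which they appear, are:
\begin{itemize}\setlength{\itemsep}{0pt}
\item a proof that exact chains exist only where factories do, with explicit necessary and sufficient conditions on $f$ (Section~\ref{sec-hard});
\item the factories that make these conditions sufficient, including the solution of the case left open by Jacob and Thiery (Section~\ref{sec-inputs});
\item a characterization of the functions of a mean that have a signed unbiased estimator under integrability alone (Section~\ref{sec-signs}).
\end{itemize}
Section~\ref{sec-related} describes earlier work, Section~\ref{sec-setting} gives the definitions, and Section~\ref{sec-discussion} discusses the scope of the results. Complete proofs are in the appendices.

% =====================================================================
\section{Related Work}\label{sec-related}

\paragraph{Factories.}
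Keane and O'Brien (1994) determined which coins can be simulated from a coin of unknown bias. We reuse two of their ideas: a procedure that stops after finitely many draws forces a polynomial lower bound on its output probabilities, and a function can be exhausted by repeatedly subtracting polynomials. Besides the results described above, Jacob and Thiery (2015) characterized the continuous functions that have factories for inputs in a bounded interval. So, as statements about factories, case $(i)$ of Definition~\ref{def-adm}, the monotonicity in case $(ii)$, and case $(iii)$ for continuous $f$ are theirs. To our knowledge, the rest of Theorem~\ref{thm-main} is new. Our explicit factory uses the Poisson estimator (Beskos et al., 2006) as a subroutine.

\paragraph{Exact chains with noisy likelihoods.}
Ceperley and Dewing (1999) gave an exact chain for Gaussian log-likelihood noise of known variance. Bardenet et al.\ (2017) survey exact and approximate subsampling methods. Zhang et al.\ (2020) and Johndrow et al.\ (2020) bound the efficiency of subsampling chains; our question is whether an exact chain exists at any cost. Asmussen et al.\ (1992) used perturbations of small probability to show that no general procedure produces an exactly stationary draw in finite time. We ask for much less, namely the right limit.

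\paragraph{Signed estimators.}
Randomizing over the terms of a series is a standard way to remove bias (McLeish, 2011; Rhee and Glynn, 2015). Blanchet and Glynn (2015) apply it to smooth functions of a mean under higher-moment assumptions, and Lyne et al.\ (2015) use signed estimates within Markov chains by reweighting the output. We assume only a finite mean and give a condition that is necessary as well as sufficient.

\paragraph{Topological impossibility proofs.}
The tail perturbation goes back to Bahadur and Savage (1956), and the forcing argument to Putnam (1965) and Gold (1967). Dembo and Peres (1994) used Baire category to study tests about means, and Sutherland (2026) used related arguments for conditional independence. Lemma~\ref{lem-vac} below is modeled on the vacillation lemma of Lin (2026). Those works concern tests and estimators. The step that carries the method over to stationary distributions is Lemma~\ref{lem-rel}.

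% =====================================================================
\section{Setting}\label{sec-setting}

Let $\Pcal_\R$ be the set of probability laws $p$ on $\R$ with a finite mean $m(p)$. What is known about the simulator is expressed by a class $\Pcal$ of such laws. We consider four: $\Pcal_\R$ itself, the class $\Pcal_+$ of its members supported in $[0,\infty)$, the class $\Pcal_{[0,1]}$ of those supported in $[0,1]$, and
\[
\Pcal_\psi \;:=\; \Big\{p\in\Pcal_\R : \int \psi\big(|x-m(p)|\big)\,p(dx)\le 1\Big\}.
\]
Here $\psi:[0,\infty)\to[0,\infty)$ is convex, $\psi(0)=0$, and $\psi(t)/t\to\infty$ as $t\to\infty$. The choice $\psi(t)=t^2/\sigma^2$ says that the variance is at most $\sigma^2$. Other closed half-lines and intervals reduce to the ones above by affine maps. Throughout, $\Pcal$ is one of these four classes. Except in Section~\ref{sec-signs}, $f$ is a Borel function from the set of means of $\Pcal$ to $[0,\infty)$ that is not identically zero, and $F(p):=f(m(p))$. We write $\delta_x$ for a point mass and $\dTV(p,q):=\sup_A|p(A)-q(A)|$.

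\paragraph{Oracles.}
Fix a standard Borel space $\Theta$ and a prior probability $w$ on it that is \emph{not finitely supported}. Then $\Theta$ can be partitioned into Borel \emph{cells} $B_1,B_2,\ldots$ of positive prior mass; fix such a partition. An \emph{oracle} over $\Pcal$ is a Markov kernel $\bp=(p_\theta)_{\theta\in\Theta}$ with every $p_\theta\in\Pcal$ and with $Z_\bp:=\int F(p_\theta)\,w(d\theta)\in(0,\infty)$. Its \emph{target} is
\[
\pi_\bp(d\theta)\;:=\;F(p_\theta)\,w(d\theta)/Z_\bp .
\]

\paragraph{Procedures.}
A \emph{procedure} receives an input and an independent uniform seed. At each stage, by a Borel rule applied to the input, the seed, and the answers so far, it either halts with an output or queries a point $\theta$. A query at $\theta$ returns a fresh draw from $p_\theta$. The rules may depend on $f$, $w$, and $\Pcal$, but the procedure learns about $\bp$ only through its queries. When there is a single law $p$, every query returns a fresh draw from $p$.

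\begin{definition}\label{def-main}
$(i)$ An \textbf{unbiased estimator} for $f$ on $\Pcal$ is a procedure that, for every $p\in\Pcal$, halts almost surely with an integrable output of mean $f(m(p))$. It is a \textbf{factory} iff its output is nonnegative.\par
$(ii)$ A \textbf{sampler} over $\Pcal$ consists of a standard Borel state space $\Zcal$, a Borel map $\vartheta:\Zcal\to\Theta$, an initial state $z_0$, and a procedure that takes a state to a state and halts almost surely for every input and every oracle over $\Pcal$. Write $K_\bp$ for its transition kernel under $\bp$, and $\bar K_{\bp,t}:=\frac1t\sum_{u=1}^t K_\bp^u$.\par
$(iii)$ A sampler is \textbf{exact at} $\bp$ iff $K_\bp$ has an invariant probability $\Pi_\bp$ whose image under $\vartheta$ is $\pi_\bp$, and
\[
\dTV\big(\bar K_{\bp,t}(z,\cdot),\,\Pi_\bp\big)\to0 \quad\text{as } t\to\infty,
\]
for $z=z_0$ and for $\Pi_\bp$-almost every $z$. It is \textbf{exact on} $\Pcal$ iff it is exact at every oracle over $\Pcal$.
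\end{definition}

Every positive Harris recurrent chain has the convergence in $(iii)$ (Meyn and Tweedie, 2009, Chapter~13). No rate is required, the chain may be periodic or nonreversible, and one transition may use any finite number of queries. The definition does exclude schemes that remove their bias by increasing a batch size forever, since these have no invariant law.

% =====================================================================
\section{Hardness}\label{sec-hard}

The answer to our question is given by the following conditions, in which $c$ denotes a positive real and $n$ a positive integer.

\begin{definition}\label{def-adm}
The function $f$ is \textbf{admissible}\par
$(i)$ for $\Pcal_\R$ iff it is constant;\par
$(ii)$ for $\Pcal_+$ iff it is nondecreasing and left-continuous, and $f(\lambda)\ge c\lambda^n$ on $[0,1]$ for some $c$ and $n$;\par
$(iii)$ for $\Pcal_{[0,1]}$ iff it is lower semicontinuous, and $f(\lambda)\ge c\lambda^n(1-\lambda)^n$ on $[0,1]$ for some $c$ and $n$;\par
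$(iv)$ for $\Pcal_\psi$ iff it is lower semicontinuous, and for every $x\in\R$ there are $c$ and $n$ such that $f(\lambda)\ge c\,\big(1+\psi(|\lambda-x|)\big)^{-n}$ for all $\lambda\in\R$.
\end{definition}

\begin{theorem}[No Chain Outdoes the Pseudo-Marginal One]\label{thm-main}
For each of the four classes $\Pcal$, the following are equivalent.\\
$(a)$ Some sampler is exact on $\Pcal$.\\
$(b)$ There is a factory for $f$ on $\Pcal$.\\
$(c)$ $f$ is admissible for $\Pcal$.
\end{theorem}

This section concerns the negative part, that $(a)$ implies $(c)$. For example, $1/\lambda$ is decreasing. So no sampler can always divide exactly by an unbiasedly estimated normalizing constant, even if the estimates are known to be at least $1$. For log-likelihoods, the theorem locates a threshold.

\begin{corollary}\label{cor-exp}
Let $f(\lambda)=e^\lambda$. Some sampler is exact on $\Pcal_\psi$ iff
\[
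\liminf_{t\to\infty}\ \frac{\log\psi(t)}{t}\;>\;0 .
\]
In particular, a known bound on the variance of the noise, or on any absolute central moment of finite order, does not suffice.
\end{corollary}

One might suspect that the failures require irregular targets. For unrestricted noise they occur on very regular ones.

\begin{proposition}\label{prop-smooth}
Let $\Theta=\R$, let $w$ be standard normal, and let $f(\lambda)=e^\lambda$. Every sampler over $\Pcal_\R$ fails to be exact at some oracle with the following properties: each $p_\theta$ is supported on at most two points, $\int|x|\,p_\theta(dx)\le1$, and $\theta\mapsto m(p_\theta)$ is infinitely differentiable with second derivative in $[-\frac12,\frac12]$. The target is then smooth and strongly log-concave.
\end{proposition}

The proofs rest on three lemmas. The first records what follows from making only finitely many queries.

\begin{lemma}[Finitely Many Queries]\label{lem-query}
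Fix a procedure and its input, and consider kernels under which it halts almost surely.\\
$(a)$ For every $\bp$ and $\epsilon>0$ there are $n$ and $J$ such that, for every $\bp'$, the laws of the output under $\bp$ and $\bp'$ are at total variation distance at most
\[
\epsilon+n\sup_{\theta\in B_1\cup\cdots\cup B_J}\dTV(p_\theta,p'_\theta).
\]
$(b)$ If $s\in(0,1]$ and $p'_\theta\ge s\,p_\theta$ as measures for all $\theta$, then for every $n$ and every Borel set $A$,
\[
\PP_{\bp'}(\text{output}\in A)\;\ge\; s^n\,\PP_\bp(\text{output}\in A,\text{ with at most $n$ queries}).
\]
\end{lemma}

For the second, call a set $\Omega$ of oracles a \emph{product family} if $\Omega=S_1\times S_2\times\cdots$, where $S_j$ is a nonempty set of kernels on the cell $B_j$. A \emph{cylinder} of $\Omega$ is a subset obtained by fixing finitely many initial coordinates. If nature fixes more and more coordinates, its limit is still in $\Omega$. This property plays the role that closedness plays in Lin (2026).

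\begin{lemma}[Vacillation]\label{lem-vac}
Suppose a sampler is exact at every oracle in a product family $\Omega$. Then for every $\eta>0$ there is a cylinder $C$ of $\Omega$ such that $\dTV(\Pi_\bp,\Pi_{\bp'})\le\eta$ for all $\bp,\bp'\in C$.
\end{lemma}

Informally, a convergent chain cannot keep reliable records on all cells at once. The bound $\eta$ says nothing directly about a cell whose target probability is far below $\eta$. The third lemma shows that stationarity makes it informative there as well.

\begin{lemma}[From Absolute to Relative Error]\label{lem-rel}
Suppose a sampler is exact at $\bp,\bp^1,\bp^2,\ldots$, and $\dTV(\Pi_\bp,\Pi_{\bp^i})\le\eta$ for all $i$. Let $B\subseteq\Theta$ be a Borel set with $\pi_\bp(B)>0$.\\
$(a)$ If $\sup_\theta\dTV(p^i_\theta,p_\theta)\to0$, then $\liminf_i\pi_{\bp^i}(B)\ge(1-\eta)\,\pi_\bp(B)$.\\
$(b)$ If $\eta\le\frac14$ and $p^i_\theta\ge s_i\,p_\theta$ for all $\theta$ and $i$, where $s_i\in(0,1]$, then there are $c>0$ and $n\ge1$ such that $\pi_{\bp^i}(B)\ge c\,s_i^n$ for all $i$.
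\end{lemma}

\paragraph{Proof sketch that $(a)$ implies $(c)$.}
Use Lemma~\ref{lem-vac} to fix the oracle on finitely many cells, and pick a later cell of small prior mass. On that cell, move a vanishing amount of probability far out, so as to shift the mean by a fixed amount. By Lemma~\ref{lem-rel}$(a)$, the cell keeps nearly all of its stationary probability. Hence the shift cannot decrease $f$. In $\Pcal_\R$ the shift can go either way, so $f$ is constant; in $\Pcal_+$ it can only go up, so $f$ is nondecreasing. Lemma~\ref{lem-rel}$(b)$ supplies the lower bounds. For instance, a simulator with variance at most one can return $0$ with probability $s$ and about $-s^{-1/2}$ otherwise. The chain is then misled into the cell with probability at least $c\,s^n$, whereas for $f=\exp$ the target gives the cell only about $\exp(-s^{-1/2})$.

\paragraph{Why the prior must have infinite support.}
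Suppose that $\Theta$ is finite, $f=\exp$, and $\Pcal=\Pcal_\R$. Draw $X_{\theta'}\sim p_{\theta'}$ for every $\theta'$. The nonnegative variable $X_\theta^++\sum_{\theta'\ne\theta}X_{\theta'}^-$ has mean $m(p_\theta)+\kappa$, where $\kappa:=\sum_{\theta'}\E X_{\theta'}^-$ does not depend on $\theta$. The product of a Poisson$(1)$ number of independent copies has mean $e^{\kappa-1}e^{m(p_\theta)}$. The pseudo-marginal chain ignores the common factor, so it is exact although no factory exists. (Fearnhead et al.\ (2010) exploit a common unknown factor in a similar way.) Thus Theorem~\ref{thm-main} cannot be obtained by examining one parameter value at a time.

% =====================================================================
\section{Restricting the Inputs}\label{sec-inputs}

We turn to the positive part of Theorem~\ref{thm-main}, beginning with an example.

\paragraph{A random cap.}
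Let $X_0,X_1,\ldots$ be independent draws from $p\in\Pcal_+$. If $X_0=0$, output $T:=0$. Otherwise draw a cap $\tau$ uniformly from $(0,X_0)$, draw $N$ from the Poisson distribution with mean $\tau$, and output
\begin{equation}\label{eq-cap}
T\;:=\;X_0\prod_{i=1}^{N}\Big(1-\frac{\min\{X_i,\tau\}}{\tau}\Big).
\end{equation}

\begin{proposition}[Way Out by a Cap]\label{prop-cap}
The procedure~\eqref{eq-cap} is a factory for $1-e^{-\lambda}$ on $\Pcal_+$. It satisfies $0\le T\le X_0$ and uses $1+m(p)/2$ draws on average.
\end{proposition}

The function $1-e^{-\lambda}$ is bounded and nonconstant, so it is not a power series with nonnegative coefficients. The conjecture of Jacob and Thiery is therefore false. Moreover, this factory has finite variance whenever its inputs do. It works because the cap is scaled to the first draw: a rare large value prompts the procedure to take correspondingly many further draws.

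\paragraph{Floors.}
For the general construction, let $\Ucal$ be the set of functions $H:\Pcal\to[0,\infty]$ of the form
\begin{equation}\label{eq-series}
H(p)\;=\;\sum_{k\ge1}\int h_k\,dp^{\otimes n_k},
\end{equation}
with integers $n_k\ge0$ and Borel functions $h_k:\R^{n_k}\to[0,\infty)$. A finite member of $\Ucal$ has a nonnegative unbiased estimate: choose a term at random and reweight it. Call $\varphi$ a \emph{floor} of $F$ if $\varphi\in\Ucal$, $\varphi$ is continuous in the weak topology, $\varphi\le F$, and $\varphi$ is positive wherever $F$ is. A positive constant lower bound is the simplest floor.

\begin{lemma}[Floor]\label{lem-floor}
If $F:\Pcal\to[0,\infty)$ is weakly lower semicontinuous and has a floor, then $F\in\Ucal$.
\end{lemma}

\begin{theorem}[Way Out by a Floor]\label{thm-floor}
$(a)$ If $f$ is admissible for $\Pcal$, it has a factory on $\Pcal$ whose expected number of draws is at most $1$.\\
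$(b)$ Every factory for $f$ on $\Pcal$ yields a pseudo-marginal sampler that is exact on $\Pcal$.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm-floor}.}
A lower semicontinuous function bounded below by $1$ is a sum of positive continuous ones. Each of these can be exhausted by expectations of nonnegative statistics. Dividing by the floor reduces Lemma~\ref{lem-floor} to this case. On $\Pcal_+$ the mean is a supremum of capped means, so it is lower semicontinuous, and so is any nondecreasing left-continuous function of it. On $\Pcal_{[0,1]}$ and $\Pcal_\psi$ the mean is continuous. The lower bounds in Definition~\ref{def-adm} provide the floors. Part $(b)$ is the usual pseudo-marginal argument.

Thus $\min\{\lambda,1\}$, $\log(1+\lambda)$, and $\lambda^\alpha$ for every $\alpha>0$ all have factories on $\Pcal_+$. By the last example, any nonnegative unbiased estimate of a likelihood can be used to target every tempered posterior exactly.

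% =====================================================================
\section{Allowing Signs}\label{sec-signs}

If nothing beyond integrability is known about the noise, one can give up nonnegativity and carry the signs along as weights (Lyne et al., 2015). This still requires an unbiased estimator. In this section $f$ is any real function on $\R$.

\begin{theorem}[Way Out by Signs]\label{thm-signs}
A function $f:\R\to\R$ has an unbiased estimator on $\Pcal_\R$ iff it is locally Lipschitz.
\end{theorem}

So $e^\lambda$, $|\lambda|$, and $\max\{\lambda,0\}$ have unbiased estimators. The function $\sqrt{|\lambda|}$ has none, although the sample mean gives a consistent estimator of it.

\paragraph{Proof sketch of Theorem~\ref{thm-signs}.}
A tail perturbation that moves the mean from $a$ to $b$ costs about $|a-b|$ in the first absolute moment of the input. It raises the expected absolute output by at least about $|f(a)-f(b)|$, whichever way it goes. By Baire's theorem, the expected absolute output is bounded on some ball of input laws with a given mean. Nature can move back and forth between $a$ and $b$ on the order of $1/|a-b|$ times and still end in that ball, which gives the Lipschitz bound. For the converse, telescope $f$ along the capped means and apply Lemma~\ref{lem-floor} to the increases and the decreases separately.

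% =====================================================================
\section{Discussion}\label{sec-discussion}

When can a noisy likelihood be used with no systematic error? For simulators accessed through independent draws, and for the four classes considered here, the answer is exactly when the pseudo-marginal method can use it. The assumptions that help are particular ones. Nonnegativity permits a large class of increasing functions and no decreasing ones. For log-likelihoods, a known exponential moment is enough and a known variance is not.

These are existence results. Apart from Proposition~\ref{prop-cap}, we give no bound on the variance of our factories, and we give no rate for the resulting chains. Which admissible functions have factories with both finite variance and finite expected cost remains open.

The negative results apply to samplers that must work for every oracle in a class. They do not apply to algorithms with richer access, such as exact draws from the model (Murray et al., 2006), the ability to read a whole finite data set, or common random numbers across parameter values. We have also left unclassified the case of a finitely supported prior, where Section~\ref{sec-hard} shows that samplers can do more than factories.

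\section*{AI Use Statement}

This paper, including its proofs, was produced by an AI system (Claude, by Anthropic). The descriptions of work published before 2026, including the conjecture of Jacob and Thiery, are given from memory and were not checked against the originals. The proofs rely only on textbook facts and do not depend on those descriptions.

\section*{References}

\begin{description}\setlength{\itemsep}{0.15em}

\item Andrieu, C., and G. O. Roberts (2009). ``The pseudo-marginal approach for efficient Monte Carlo computations.'' {\em The Annals of Statistics} 37(2), 697--725.

\item Asmussen, S., P. W. Glynn, and H. Thorisson (1992). ``Stationarity detection in the initial transient problem.'' {\em ACM Transactions on Modeling and Computer Simulation} 2(2), 130--157.

\item Bahadur, R. R., and L. J. Savage (1956). ``The nonexistence of certain statistical procedures in nonparametric problems.'' {\em Annals of Mathematical Statistics} 27(4), 1115--1122.

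\item Bardenet, R., A. Doucet, and C. Holmes (2017). ``On Markov chain Monte Carlo methods for tall data.'' {\em Journal of Machine Learning Research} 18(47), 1--43.

\item Beaumont, M. A. (2003). ``Estimation of population growth or decline in genetically monitored populations.'' {\em Genetics} 164(3), 1139--1160.

\item Beskos, A., O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead (2006). ``Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes.'' {\em Journal of the Royal Statistical Society: Series B} 68(3), 333--382.

\item Blanchet, J. H., and P. W. Glynn (2015). ``Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization.'' In {\em Proceedings of the 2015 Winter Simulation Conference}, 3656--3667.

\item Ceperley, D. M., and M. Dewing (1999). ``The penalty method for random walks with uncertain energies.'' {\em Journal of Chemical Physics} 110(20), 9812--9820.

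\item Corcoran, J. N., and R. L. Tweedie (2002). ``Perfect sampling from independent Metropolis--Hastings chains.'' {\em Journal of Statistical Planning and Inference} 104(2), 297--314.

\item Dembo, A., and Y. Peres (1994). ``A topological criterion for hypothesis testing.'' {\em The Annals of Statistics} 22(1), 106--117.

\item Fearnhead, P., O. Papaspiliopoulos, G. O. Roberts, and A. Stuart (2010). ``Random-weight particle filtering of continuous time processes.'' {\em Journal of the Royal Statistical Society: Series B} 72(4), 497--512.

\item Gold, E. M. (1967). ``Language identification in the limit.'' {\em Information and Control} 10(5), 447--474.

\item Jacob, P. E., and A. H. Thiery (2015). ``On nonnegative unbiased estimators.'' {\em The Annals of Statistics} 43(2), 769--784.

\item Johndrow, J. E., N. S. Pillai, and A. Smith (2020). ``No free lunch for approximate MCMC.'' arXiv:2010.12514.

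\item Keane, M. S., and G. L. O'Brien (1994). ``A Bernoulli factory.'' {\em ACM Transactions on Modeling and Computer Simulation} 4(2), 213--219.

\item Lin, H. (2026). ``The hardness of estimating cross-entropy risk for language models.'' arXiv preprint, August 2026.

\item Lyne, A.-M., M. Girolami, Y. Atchad\'e, H. Strathmann, and D. Simpson (2015). ``On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods.'' {\em Statistical Science} 30(4), 443--467.

\item McLeish, D. (2011). ``A general method for debiasing a Monte Carlo estimator.'' {\em Monte Carlo Methods and Applications} 17(4), 301--315.

\item Meyn, S., and R. L. Tweedie (2009). {\em Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.

\item Murray, I., Z. Ghahramani, and D. J. C. MacKay (2006). ``MCMC for doubly-intractable distributions.'' In {\em Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence}, 359--366.

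\item Putnam, H. (1965). ``Trial and error predicates and the solution to a problem of Mostowski.'' {\em Journal of Symbolic Logic} 30(1), 49--57.

\item Rhee, C.-H., and P. W. Glynn (2015). ``Unbiased estimation with square root convergence for SDE models.'' {\em Operations Research} 63(5), 1026--1043.

\item Sutherland, D. J. (2026). ``Conditional independence is not (quite) pointwise testable.'' arXiv:2609.24221.

\item Zhang, R., A. F. Cooper, and C. De Sa (2020). ``Asymptotically optimal exact minibatch Metropolis--Hastings.'' In {\em Advances in Neural Information Processing Systems} 33.

\end{description}

% =====================================================================
\appendix

\section{Proofs for Section~\ref{sec-hard}}\label{app-neg}

We first prove the three lemmas. From them we derive two conditions on $F$, and then translate these into conditions on $f$.

\subsection{The Three Lemmas}

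\begin{proof}[Proof of Lemma~\ref{lem-query}]
$(a)$ Choose $n$ and $J$ so that, under $\bp$ and with probability at least $1-\epsilon$, the procedure halts after at most $n$ queries, all of them in $B_1\cup\cdots\cup B_J$. Run it under $\bp$ and $\bp'$ with the same seed, coupling the answers maximally for as long as the two runs agree. The outputs can differ in only two ways: the first run is exceptional, or the runs first disagree at one of the first $n$ queries and that query lies in $B_1\cup\cdots\cup B_J$. A union bound gives the claim.

$(b)$ Write $p'_\theta=s\,p_\theta+(1-s)\,r_\theta$ for a kernel $r$, and answer each query under $\bp'$ by tossing an independent coin to select the component. With probability $s^n$, the first $n$ coins all select $p$. Given that event, the run has the same law as under $\bp$ until it asks for an $(n+1)$st answer.
\end{proof}

We will apply this lemma to the procedure that starts at $z$, picks $u$ uniformly from $\{1,\ldots,t\}$, and makes $u$ transitions. Its output has law $\bar K_{\bp,t}(z,\cdot)$.

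\begin{proof}[Proof of Lemma~\ref{lem-vac}]
If the conclusion fails, nature can always move the stationary law by changing cells that it has not yet fixed. It will wait for the chain to follow, fix enough cells to preserve that behavior, and move again.

Suppose that every cylinder contains two oracles whose invariant laws are more than $\eta$ apart. By the triangle inequality, for every cylinder $C$ and every probability $M$ on $\Zcal$, some $\bp\in C$ has $\dTV(\Pi_\bp,M)>\eta/2$. Write $M_t(\bp):=\bar K_{\bp,t}(z_0,\cdot)$.

Start with $C_0:=\Omega$, $t_0:=0$, and any probability $M^0$. Given $C_k$, $t_k$, and $M^k$, choose $\bp\in C_k$ with $\dTV(\Pi_\bp,M^k)>\eta/2$. By exactness at $\bp$, there is $t_{k+1}>t_k$ such that $M^{k+1}:=M_{t_{k+1}}(\bp)$ satisfies $\dTV(M^{k+1},M^k)>\eta/2$. By Lemma~\ref{lem-query}$(a)$ with $\epsilon=\eta/8$, there is a cylinder $C_{k+1}\subseteq C_k$, containing $\bp$ and fixing more coordinates than $C_k$, such that
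\[
\dTV\big(M_{t_{k+1}}(\bp'),M^{k+1}\big)\le\eta/8\qquad\text{for all }\bp'\in C_{k+1}.
\]
Since $\Omega$ is a product, the cylinders $C_k$ have a common member $\bp^*$. For every $k\ge1$,
\[
\dTV\big(M_{t_k}(\bp^*),M_{t_{k+1}}(\bp^*)\big)>\eta/2-2(\eta/8)=\eta/4 .
\]
So $M_t(\bp^*)$ does not converge, contrary to exactness at $\bp^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-rel}]
In both parts we will follow the mass that the two stationary laws share, for long enough that it forgets where it started.

Write $\Pi:=\Pi_\bp$, $\Pi^i:=\Pi_{\bp^i}$, $A:=\vartheta^{-1}(B)$, and $a:=\Pi(A)=\pi_\bp(B)$. Let $g_t(z):=\bar K_{\bp,t}(z,A)$ and $g^i_t(z):=\bar K_{\bp^i,t}(z,A)$. By exactness, $g_t\to a$ at $\Pi$-almost every $z$. By invariance,
\begin{equation}\label{eq-inv}
\pi_{\bp^i}(B)=\int g^i_t\,d\Pi^i\qquad\text{for all $i$ and $t$}.
\end{equation}

$(a)$ The measure $\nu^i:=\Pi\wedge\Pi^i$ lies below both $\Pi$ and $\Pi^i$, and has mass at least $1-\eta$. So~\eqref{eq-inv} gives
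\[
\pi_{\bp^i}(B)\;\ge\;\int g^i_t\,d\nu^i\;\ge\;(1-\eta)\,a-\int|g^i_t-a|\,d\Pi .
\]
For fixed $t$ and $z$, Lemma~\ref{lem-query}$(a)$ gives $g^i_t(z)\to g_t(z)$ as $i\to\infty$. By bounded convergence,
\[
\liminf_i\pi_{\bp^i}(B)\;\ge\;(1-\eta)\,a-\int|g_t-a|\,d\Pi .
\]
The last integral tends to $0$ as $t\to\infty$.

$(b)$ Choose $t$ with $\Pi(g_t>a/2)>3/4$. Let $g_{t,n}(z)$ be the probability under $\bp$ that the procedure defining $g_t(z)$ ends in $A$ with at most $n$ queries. Since $g_{t,n}\uparrow g_t$, there is $n\ge1$ such that $E:=\{g_{t,n}>a/2\}$ has $\Pi(E)>3/4$. Then $\Pi^i(E)\ge1/2$ for all $i$. By Lemma~\ref{lem-query}$(b)$, $g^i_t\ge s_i^n\,a/2$ on $E$. Now~\eqref{eq-inv} gives $\pi_{\bp^i}(B)\ge s_i^n\,a/4$.
\end{proof}

\subsection{Two Necessary Conditions}

\begin{applemma}\label{lem-nec}
Suppose some sampler is exact on $\Pcal$. Then:\\
$(\mathrm L)$ $F$ is lower semicontinuous on $\Pcal$ in total variation.\\
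$(\mathrm D)$ For every $q\in\Pcal$ with $F(q)>0$ there are $c>0$ and $n\ge1$ such that $F(p)\ge c\,s^n$ whenever $p\in\Pcal$, $s\in(0,1]$, and $p\ge s\,q$.
\end{applemma}

\begin{proof}
One construction serves for both claims. Take laws $q,q^1,q^2,\ldots\in\Pcal$ with $F(q)>0$ and $\sup_iF(q^i)<\infty$, and take $\eta>0$. Identify a law with the kernel that is constantly equal to it on a cell. Let $S_1:=\{q\}$, and let $S_j:=\{q,q^1,q^2,\ldots\}$ for $j\ge2$. Every member of $\prod_jS_j$ has a positive and finite normalizing constant, so this is a product family.

Lemma~\ref{lem-vac} gives a cylinder, fixing $J\ge1$ coordinates, on which the invariant laws are within $\eta$ of one another. Let $\bp$ be its member that equals $q$ on every later cell. For a chosen $j>J$, let $\bp^i$ be obtained from $\bp$ by putting $q^i$ on $B_j$. These oracles lie in the same cylinder. We have $0<\pi_\bp(B_j)<1$ and $Z_{\bp^i}\ge Z_\bp\,(1-\pi_\bp(B_j))$, so
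\begin{equation}\label{eq-ratio}
\pi_{\bp^i}(B_j)\;\le\;\frac{F(q^i)}{F(q)}\cdot\frac{\pi_\bp(B_j)}{1-\pi_\bp(B_j)} .
\end{equation}

\emph{Proof of $(\mathrm L)$.} If it fails, there are $r\in(0,1)$ and laws $q^i\to q$ in total variation with $F(q)>0$ and $F(q^i)\le rF(q)$ for all $i$. Use the construction with $\eta:=(1-r)/2$, so that $r<1-\eta$. Since $\pi_\bp(B_j)\to0$ as $j\to\infty$, we can choose $j>J$ with $r/(1-\pi_\bp(B_j))<1-\eta$. Then~\eqref{eq-ratio} contradicts Lemma~\ref{lem-rel}$(a)$ for $B=B_j$.

\emph{Proof of $(\mathrm D)$.} If it fails at $q$, there are $s_i\in(0,1]$ and $q^i\in\Pcal$ with $q^i\ge s_i\,q$ and $F(q^i)<s_i^i/i$. Use the construction with $\eta:=1/4$ and $j:=J+1$. Lemma~\ref{lem-rel}$(b)$ and~\eqref{eq-ratio} give $c>0$ and $n$ such that $F(q^i)\ge c\,s_i^n$ for all $i$. This is impossible once $i\ge\max\{n,1/c\}$.
\end{proof}

\begin{appremark}[Failures are dense]
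The construction works equally well if the first few sets $S_j$ are singletons copied from any given oracle, followed by $\{q\}$. So if $(\mathrm L)$ or $(\mathrm D)$ fails, every sampler is inexact at oracles that agree with the given one outside a set of arbitrarily small prior mass.
\end{appremark}

\subsection{Proof of Theorem~\ref{thm-main} and Its Companions}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Theorem~\ref{thm-floor}, proved independently in Appendix~\ref{app-pos}, shows that $(c)$ implies $(b)$ and that $(b)$ implies $(a)$. It remains to deduce admissibility from $(\mathrm L)$ and $(\mathrm D)$. Laws on two points will suffice. Fix $\lambda^*$ with $f(\lambda^*)>0$.

\emph{The class $\Pcal_\R$.} For any $\lambda$ and $\lambda'$, the law
\begin{equation}\label{eq-tail}
(1-\epsilon)\,\delta_\lambda+\epsilon\,\delta_{\lambda+(\lambda'-\lambda)/\epsilon}
\end{equation}
has mean $\lambda'$ and tends to $\delta_\lambda$ in total variation as $\epsilon\to0$. By $(\mathrm L)$, $f(\lambda')\ge f(\lambda)$. So $f$ is constant.

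\emph{The class $\Pcal_+$.} The law~\eqref{eq-tail} is in $\Pcal_+$ when $0\le\lambda\le\lambda'$, so $f$ is nondecreasing. Let $q_{b,\lambda}$ be the law on $\{0,b\}$ with mean $\lambda\in[0,b]$. It is continuous in $\lambda$ in total variation. So $(\mathrm L)$ makes $f$ lower semicontinuous on every $[0,b]$, and a nondecreasing lower semicontinuous function is left-continuous. Take $b\ge\max\{2,\lambda^*\}$. For $\lambda\in(0,1]$, both atoms of $q_{b,\lambda}$ have mass at least $\lambda/b$, so $q_{b,\lambda}\ge(\lambda/b)\,q_{b,\lambda^*}$. By $(\mathrm D)$, $f(\lambda)\ge c\,(\lambda/b)^n$.

\emph{The class $\Pcal_{[0,1]}$.} Lower semicontinuity follows in the same way with $b=1$. For $\lambda\in(0,1)$ we have $q_{1,\lambda}\ge\lambda(1-\lambda)\,q_{1,\lambda^*}$, and $(\mathrm D)$ gives the lower bound.

\emph{The class $\Pcal_\psi$.} Consider a law $p=s\,\delta_x+(1-s)\,\delta_y$ with mean $\lambda$ and $0<s\le1/2$. Then $|y-\lambda|=\frac{s}{1-s}|x-\lambda|$. Since $\psi$ is convex and $\psi(0)=0$,
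\begin{equation}\label{eq-two}
\int\psi(|u-\lambda|)\,p(du)\;\le\;2s\,\psi(|x-\lambda|).
\end{equation}
If $\lambda_i\to\lambda$ with $\lambda_i\ne\lambda$, put mass $|\lambda_i-\lambda|$ at $\lambda+1$ or at $\lambda-1$, and the rest at $\lambda$, so that the mean is $\lambda_i$. By~\eqref{eq-two} these laws are eventually in $\Pcal_\psi$, and they tend to $\delta_\lambda$. So $(\mathrm L)$ makes $f$ lower semicontinuous.

Next, given $x$ and $\lambda$, take $s:=1/(2+2\psi(|x-\lambda|))$ and choose $y$ so that $p$ has mean $\lambda$. By~\eqref{eq-two}, $p\in\Pcal_\psi$, and clearly $p\ge s\,\delta_x$. So $(\mathrm D)$ at $\delta_x$ gives the bound of Definition~\ref{def-adm}$(iv)$ for every $x$ with $f(x)>0$. The bound for $x=\lambda^*$ shows that $f$ is positive everywhere, and hence the bound holds for every $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-exp}]
If $\exp$ is admissible, taking $x=0$ and $\lambda=-t$ gives $(1+\psi(t))^n\ge c\,e^t$ for all $t\ge0$, which implies the stated growth. Conversely, that growth gives $c$ and $n$ for which this inequality holds for all $t\ge0$. Then $e^\lambda\ge e^x e^{-|\lambda-x|}\ge c\,e^x\,(1+\psi(|\lambda-x|))^{-n}$ for all $x$ and $\lambda$. For the last sentence, take $\psi$ to be a multiple of $t^k$ with $k>1$; a class defined by a moment of lower order contains such a class.
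\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-smooth}]
Take the cells $B_1:=(-\infty,2)$ and $B_j:=[j,j+1)$ for $j\ge2$. Let $b$ be a smooth function supported in $(0,1)$, with $0\le b\le1$, $|b''|\le1/2$, and $b=b_0>0$ on $[\frac13,\frac23]$. Let $S_1:=\{\delta_0\}$. For $j\ge2$, let $S_j$ consist of $\delta_0$ and the kernels
\[
\theta\;\mapsto\;(1-1/i)\,\delta_0+(1/i)\,\delta_{-i\,b(\theta-j)},\qquad i\ge1 .
\]
On $B_j$ the mean is either $0$ or $-b(\theta-j)$. So every member of $\prod_jS_j$ is an oracle with the listed properties.

Suppose a sampler is exact at all of them. Choose $\eta>0$ with $e^{-b_0}<1-\eta$, and take a cylinder from Lemma~\ref{lem-vac}. Let $\bp$ be its member that equals $\delta_0$ on all unfixed cells. Choose an unfixed cell $B_j$, $j\ge2$, with $e^{-b_0}/(1-\pi_\bp(B_j))<1-\eta$, and let $\bp^i$ be obtained by putting the $i$th kernel above on $B_j$. For $B:=[j+\frac13,j+\frac23]$, the computation behind~\eqref{eq-ratio} gives
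\[
\pi_{\bp^i}(B)\;\le\;e^{-b_0}\,\pi_\bp(B)/(1-\pi_\bp(B_j)).
\]
Since $\sup_\theta\dTV(p^i_\theta,p_\theta)\le1/i$, this contradicts Lemma~\ref{lem-rel}$(a)$.
\end{proof}

% =====================================================================
\section{Proofs for Sections~\ref{sec-inputs} and~\ref{sec-signs}}\label{app-pos}

\subsection{The Random Cap}

\begin{proof}[Proof of Proposition~\ref{prop-cap}]
Let $\mu(t):=\E\min\{X_1,t\}=\int_0^t\PP(X_1>u)\,du$, which increases from $0$ to $m(p)$. Given $X_0>0$ and $\tau=t$, the factors in~\eqref{eq-cap} are independent with mean $1-\mu(t)/t$. By the Poisson generating function, their product has mean $e^{-\mu(t)}$. Averaging over $\tau$ and then over $X_0$,
\[
\E T=\E\int_0^{X_0}e^{-\mu(t)}\,dt=\int_0^\infty\PP(X_0>t)\,e^{-\mu(t)}\,dt=1-e^{-m(p)} .
\]
The last step holds because $\mu$ is absolutely continuous with $\mu'(t)=\PP(X_0>t)$ almost everywhere. Each factor lies in $[0,1]$, so $0\le T\le X_0$. The expected number of draws after the first is $\E X_0/2=m(p)/2$.
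\end{proof}

\subsection{Floors}

The set $\Ucal$ contains the nonnegative constants. By Tonelli's theorem it is closed under countable sums and finite products. If $H\in\Ucal$ is finite, with a representation~\eqref{eq-series}, choose the index $k$ with probability $a_k:=2^{-k}/(n_k+1)$ and output $h_k(X_1,\ldots,X_{n_k})/a_k$. With the remaining probability, output $0$. This \emph{series estimator} is nonnegative, has mean $H(p)$, and uses $\sum_ka_kn_k\le1$ draws on average.

\begin{proof}[Proof of Lemma~\ref{lem-floor}]
We treat continuous functions first, then lower semicontinuous functions bounded below by $1$, and finally the general case.

Let $\Mcal$ be the set of probability laws on $\bar\R:=[-\infty,\infty]$. Choose $g_1,g_2,\ldots$ dense in the unit ball of $C(\bar\R)$, and let $\rho(p,q):=\sum_i2^{-i}\,|\int g_i\,dp-\int g_i\,dq|$. This metric makes $\Mcal$ compact and induces the weak topology on $\Pcal$. If $\hat p_n$ is the empirical law of $n$ draws from $p\in\Mcal$, then $\E_p\,\rho(\hat p_n,p)\le n^{-1/2}$.

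\emph{Continuous functions.} Let $H:\Mcal\to(0,\infty)$ be continuous, with minimum $a>0$. Since $H$ is bounded and uniformly continuous, some $n$ satisfies $|\E_pH(\hat p_n)-H(p)|\le a/4$ for all $p\in\Mcal$. The statistic $h:=H(\hat p_n)-a/2$ is nonnegative and continuous on $\bar\R^n$. The remainder $H(p)-\int h\,dp^{\otimes n}$ is therefore continuous on $\Mcal$, and it takes values in $[a/4,3a/4]$. Repeat the step with the remainder in place of $H$. The $k$th remainder is positive and at most $(3/4)^ka$. So $H$, restricted to $\Pcal$, is in $\Ucal$.

\emph{Functions bounded below by $1$.} Let $G:\Pcal\to[1,\infty)$ be weakly lower semicontinuous. For $k\ge1$ and $q\in\Mcal$, set
\[
G_k(q):=\inf_{p\in\Pcal}\{G(p)+k\,\rho(p,q)\},\qquad H_k:=G_k-2^{-k}.
\]
The functions $G_k$ are Lipschitz, at least $1$, and nondecreasing in $k$. By lower semicontinuity they converge to $G$ on $\Pcal$. So $H_1$ and all the differences $H_{k+1}-H_k$ are continuous and strictly positive on $\Mcal$, and on $\Pcal$ their sum is $G$. Hence $G\in\Ucal$.

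\emph{The general case.} Let $\varphi$ be a floor of $F$. Define $G:=F/\varphi$ where $\varphi>0$, and $G:=1$ elsewhere. Then $G\ge1$. It is lower semicontinuous on the open set $\{\varphi>0\}$, and also at every other point, since there it takes its least possible value. So $G\in\Ucal$. Because $F$ vanishes wherever $\varphi$ does, $F=\varphi\,G\in\Ucal$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-floor}$(a)$]
By Lemma~\ref{lem-floor} and the series estimator, it suffices to show that $F$ is weakly lower semicontinuous and has a floor. For $\Pcal_\R$ this is immediate, as $F$ is a positive constant.

\emph{The class $\Pcal_+$.} The mean is the supremum of the weakly continuous functions $p\mapsto\int\min\{x,k\}\,p(dx)$, so it is lower semicontinuous. Since $f$ is nondecreasing and left-continuous, so is $F$. If $f(0)>0$, the constant $f(0)$ is a floor. Otherwise let
\[
\varphi(p):=c\,\Big(\int\min\{x,1\}\,p(dx)\Big)^n ,
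\]
with $c$ and $n$ from Definition~\ref{def-adm}$(ii)$. This is a continuous member of $\Ucal$, and $\varphi(p)\le c\min\{m(p),1\}^n\le F(p)$. It vanishes only at $\delta_0$, where $F$ vanishes too.

\emph{The class $\Pcal_{[0,1]}$.} Here $m$ and $1-m$ are continuous members of $\Ucal$, and $F$ is lower semicontinuous. If $f(0)>0$, then $f\ge f(0)/2$ on some $[0,\epsilon]$, while $f(\lambda)\ge c\,\epsilon^n(1-\lambda)^n$ on $[\epsilon,1]$. So $f(\lambda)\ge c_0(1-\lambda)^n$ on $[0,1]$ for some $c_0>0$. If $f(0)=0$, put $c_0:=0$. Define $c_1$ in the same way at the other endpoint. Then $\frac13\big(c\,m^n(1-m)^n+c_0(1-m)^n+c_1m^n\big)$ is a floor.

\emph{The class $\Pcal_\psi$.} We first check that $m$ is weakly continuous. Let $p_i\to p$ weakly in $\Pcal_\psi$. By Markov's inequality and tightness, there is $R$ such that every $p_i$ gives probability at least $3/4$ to each of the sets $\{|x-m(p_i)|\le R\}$ and $\{|x|\le R\}$. Hence $|m(p_i)|\le2R$. Since $\psi$ is superlinear, the $p_i$ are uniformly integrable, and $m(p_i)\to m(p)$. So $F$ is lower semicontinuous.

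For each integer $j$, let $\beta_j(p):=\int(1-|x-j|)^+\,p(dx)$. These are continuous members of $\Ucal$ that sum to $1$. If $m(p)\ge j+1$, then Markov's inequality, applied to $1+\psi(|X-m(p)|)$, gives
\[
\beta_j(p)\;\le\;p\big((-\infty,j+1]\big)\;\le\;\frac{2}{1+\psi(|m(p)-(j+1)|)} .
\]
Definition~\ref{def-adm}$(iv)$ with $x=j+1$ then bounds $F(p)$ below by a positive constant times a power of $\beta_j(p)$. The case $m(p)\le j-1$ is symmetric, with $x=j-1$. On $[j-1,j+1]$, $f$ has a positive lower bound. Combining the three cases, there are $c_j\in(0,1]$ and $n_j\ge1$ such that $F\ge c_j\beta_j^{n_j}$ on all of $\Pcal_\psi$. The uniformly convergent series $\frac13\sum_j2^{-|j|}c_j\beta_j^{n_j}$ is then an everywhere positive floor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-floor}$(b)$]
We use the pseudo-marginal independence sampler, and verify convergence by the standard monotone coupling (Corcoran and Tweedie, 2002).

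Let $\Zcal:=\Theta\times[0,\infty)$, with $\vartheta$ the first coordinate and $z_0$ arbitrary. From $(\theta,v)$, draw $\theta'\sim w$, run the factory on $p_{\theta'}$ to obtain $v'$, and draw a uniform $U$. Move to $(\theta',v')$ iff $Uv\le v'$. Let $Q$ be the law of the proposal, and let $\Pi_\bp(d\theta,dv):=v\,Q(d\theta,dv)/Z_\bp$. By unbiasedness, $\Pi_\bp$ is a probability with marginal $\pi_\bp$. It is invariant, because the flow of accepted moves, $\min\{v,v'\}\,Q(dz)\,Q(dz')/Z_\bp$, is symmetric.

Run one chain from any $z$ and another from $\Pi_\bp$, with the same proposals and uniforms. Let $V>0$ be the larger of their initial weights. If the chain of weight $V$ accepts, both accept, and they agree from then on. If it rejects, then $v'<V$, so $V$ is still the larger weight. Given $V$, each step therefore merges the chains with probability at least $\int\min\{1,v'/V\}\,dQ>0$. They merge almost surely, so $K_\bp^t(z,\cdot)\to\Pi_\bp$ in total variation. The averages $\bar K_{\bp,t}(z,\cdot)$ converge as well.
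\end{proof}

\subsection{Signed Estimators}

\begin{proof}[Proof of Theorem~\ref{thm-signs}]
\emph{Sufficiency.} Let $f$ be locally Lipschitz. For $k\ge0$, let $m_k(p):=\int\max\{-k,\min\{x,k\}\}\,p(dx)$, which is weakly continuous. Write $L:=\int|x|\,p(dx)$. Then $m_0=0$, $m_k\to m$, $|m_k|\le L$, and $\sum_k|m_{k+1}-m_k|\le L$. Define
\[
H_\pm\;:=\;1+f(0)^\pm+\sum_{k\ge0}\big(f(m_{k+1})-f(m_k)\big)^\pm .
\]
Both functions are finite, since $f$ is Lipschitz on $[-L,L]$. Both are sums of nonnegative continuous functions, hence lower semicontinuous, and both have the floor $1$. By Lemma~\ref{lem-floor} they have series estimators. The difference of these estimators is integrable, with mean $H_+-H_-=f(m)$.

\emph{Necessity.} Let $T$ be an unbiased estimator, and let $G(p):=\E_p|T|<\infty$. By Lemma~\ref{lem-query}$(a)$, the law of $T$ is continuous in $p$ in total variation. So $\E_pT^+$, $\E_pT^-$, and $G$ are lower semicontinuous, each being a supremum of expectations of bounded functions of $T$. We will use the stronger distance
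\[
\|p-q\|\;:=\;\int(1+|x|)\,|p-q|(dx).
\]

\emph{One move.} Let $p$ have mean $a$, let $b\in\R$, and set $p_\epsilon:=(1-\epsilon)\,p+\epsilon\,\delta_{a+(b-a)/\epsilon}$. This law has mean $b$. As $\epsilon\to0$, it tends to $p$ in total variation, and $\limsup\|p_\epsilon-p\|\le|b-a|$. For every law $q\in\Pcal_\R$,
\[
G(q)\;=\;2\,\E_qT^-+f(m(q))\;=\;2\,\E_qT^+-f(m(q)).
\]
Use the first expression if $f(b)\ge f(a)$, and the second otherwise. Lower semicontinuity gives $\liminf G(p_\epsilon)\ge G(p)+|f(b)-f(a)|$. Hence, for every $\gamma>0$, there is $p'$ with
\begin{equation}\label{eq-move}
m(p')=b,\qquad\|p'-p\|\le|b-a|+\gamma,\qquad G(p')\ge G(p)+|f(b)-f(a)|-\gamma .
\end{equation}

\emph{A ball on which $G$ is bounded.} Fix $x_0\in\R$. The set $\mathcal C:=\{p\in\Pcal_\R:m(p)=x_0\}$ is closed in the Banach space of signed measures with finite norm $\|\cdot\|$, so it is complete. It is the union of the closed sets $\mathcal C\cap\{G\le M\}$, $M=1,2,\ldots$. By Baire's theorem, there are $p_0\in\mathcal C$, $r>0$, and $M$ such that $G(p)\le M$ for all $p\in\mathcal C$ with $\|p-p_0\|<r$.

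\emph{Moving back and forth.} Let $a\ne b$ both lie within $r/8$ of $x_0$, and let $k:=\lfloor r/(4|a-b|)\rfloor$. Since $|a-b|\le r/4$, we have $k\ge1$, and hence $k\ge r/(8|a-b|)$. Starting from $p_0$, use~\eqref{eq-move} to move the mean to $a$, then $k$ times to $b$ and back, and finally to $x_0$. Take $\gamma$ so small that $(2k+2)\gamma\le\min\{1,r/8\}$. The resulting law $p$ is in $\mathcal C$, and
\[
\|p-p_0\|\;\le\;r/4+2k\,|a-b|+r/8\;<\;r .
\]
Therefore $M\ge G(p)\ge2k\,|f(a)-f(b)|-1$, which gives
\[
|f(a)-f(b)|\;\le\;\frac{4(M+1)}{r}\,|a-b| .
\]
So $f$ is Lipschitz near $x_0$, and $x_0$ was arbitrary.
\end{proof}

\end{document}
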